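\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\hth}{\widehat{\theta}}
\newcommand*{\QEDB}{\hfill\ensuremath{\blacksquare}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Exact Asymptotics of Least Squares Autoregression with Order Proportional to the Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least squares fit of an autoregression of order $p$ to $n+p$ consecutive observations, when $p$ is comparable to $n$. The process is stable, and its innovations are sub-Gaussian with a Gaussian component, which may be arbitrarily small. For AR($p$) processes with bounded spectral spread, we prove that the mean squared estimation error is $\mathcal O(p/n)$ throughout the range $p\le(1-\delta)n$, with no logarithmic factor. For a fixed process and $p/n\to\gamma\in(0,\infty)\setminus\{1\}$, we determine the exact limits of the estimation, prediction and residual errors in terms of one probability measure with explicit moments. For $\gamma<1$, the prediction error relative to the innovation variance does not depend on the process. For small $\gamma$ it is strictly smaller than in regression with independent rows, and Akaike's final prediction error is correct through order $\gamma^3$ and wrong at order $\gamma^4$. For $\gamma>1$, each coefficient of the minimum-norm fit tends to zero, whatever its true value. We also obtain a Szeg\H{o}-type formula for the ridge estimator.
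\end{abstract}

\section{Introduction}

Fitting a long autoregressive (AR) model by least squares (LS) is a basic method for prediction and spectral estimation. Its classical theory compares the order $p$ with the number $n$ of regression equations. When $p$ is small, the fit inflates the prediction error by a factor of about $1+p/n$ and deflates the residual variance by about $1-p/n$. The ratio of these factors gives Akaike's final prediction error (FPE) \cite{akaike}. The theory for growing order in \cite{berk,shibata,ing,gz} keeps $p$ below $\sqrt n$. Operator-norm concentration of sample autocovariances \cite{xiao} controls the Gram matrix up to $p\log p=o(n)$. Finite-sample methods are surveyed in \cite{ziemann}, and sparse models are treated in \cite{basu,source}.

Our starting point is the work of Kazemipour, Miran, Pal, Babadi and Wu \cite{source}, which uses LS as the benchmark for sparse estimators. Its authors note that the rate of LS is unknown in general when $p$ scales with $n$. They also attribute the gap between their bounds and those of compressed sensing to the fact that a single sequence supplies both the design and the response. This suggests a precise question: what does it cost to regress a series on its own past, compared with regression on independent rows?

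For independent rows, the errors of LS and ridge regression are known exactly when $p/n\to\gamma$ \cite{dobriban,hastie}. For LS autoregression in this regime, we are aware only of formulas fitted to simulations \cite{broersen}. The limiting spectra of random Toeplitz matrices are known \cite{bdj,hammond,bose}, but two obstacles separate them from the estimation problem. The estimator is a boundary column of the inverse Gram matrix, and so is not a function of its eigenvalues. More seriously, the smallest eigenvalue tends to zero for every $\gamma\in(0,1]$, even for Gaussian white noise \cite{onatski}. One must therefore show that the estimator puts little energy in the nearly singular directions, although the same data create those directions.

We overcome both obstacles. Our results for LS assume sub-Gaussian innovations with a Gaussian component, and are as follows.

First, over all stable AR($p$) models with bounded spectral spread, the mean squared error is $\mathcal O(p/n)$ for $1\le p\le(1-\delta)n$. The proof rests on an invertibility estimate for the Toeplitz matrix of an arbitrary signal observed in white Gaussian noise.

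Second, for a fixed stable process we compute the limits of the errors when $p/n\to\gamma\neq1$. For $\gamma<1$, each coefficient is estimated consistently, and the normalized prediction error is the same for all processes. For $\gamma>1$, the minimum-norm fit is asymptotically orthogonal to the true parameter. Both statements come from a formula for the ridge estimator that holds for every $\gamma>0$.

Third, we expand the limits in $\gamma$. For unit innovation variance, the prediction error is $1+\gamma+\gamma^2/2+\cdots$, against $1+\gamma+\gamma^2+\cdots$ for independent rows. Thus, for small $\gamma$, the dependence in the design is an advantage. The expansion also shows exactly where the FPE stops being correct.

Section \ref{sec:not} sets up the problem, and Section \ref{sec:res} states the theorems. Section \ref{sec:app} applies them to order selection criteria, and Section \ref{sec:con} concludes. The proofs are in the appendices.

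\section{Notations and Problem Formulation}\label{sec:not}

We write $\|\cdot\|$ for the Euclidean norm and $\hat u(\omega)=\sum_tu_te^{-\mathrm i\omega t}$. An integral with no measure indicated is over $[-\pi,\pi]$ with respect to $d\omega/2\pi$. Finite vectors are padded with zeros when necessary.

Consider the stationary process
\begin{equation}
x_t=\sum_{j\ge1}\theta_jx_{t-j}+w_t,
\end{equation}
where the $w_t$ are i.i.d., centered and sub-Gaussian. We normalize their variance to one. We call $\theta$ \emph{stable} if $\sum_j|\theta_j|<\infty$ and $1-\sum_j\theta_jz^j$ has no zero in $|z|\le1$. Put $a=(1,-\theta_1,-\theta_2,\dots)$, indexed from $0$. The spectral density is $S=|\hat a|^{-2}$, and $\int\log S=0$. By Wiener's lemma, $x_t=\sum_{r\ge0}b_rw_{t-r}$ with $\sum_r|b_r|<\infty$.

For the unregularized estimator we use the following assumption.

\smallskip
\noindent\textbf{(G)} $w_t$ is the sum of two independent variables, one of which is Gaussian with variance $\nu^2>0$. The other may be zero.
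\smallskip

We observe $x_{1-p},\dots,x_n$. For $\vartheta\in\mathbb R^p$, the residual error and the prediction error are
\[
\mathfrak L(\vartheta)=\frac1n\sum_{t=1}^n\Big(x_t-\sum_{j=1}^p\vartheta_jx_{t-j}\Big)^2,\qquad
{\sf PE}(\vartheta)=\E\Big(x'_0-\sum_{j=1}^p\vartheta_jx'_{-j}\Big)^2,
\]
where the expectation is over an independent copy $x'$ of the process. The ridge estimator $\hth_\lambda$ minimizes $\mathfrak L(\vartheta)+\lambda\|\vartheta\|^2$. The LS estimator is $\hth=\lim_{\lambda\downarrow0}\hth_\lambda$, the unconstrained minimizer of $\mathfrak L$ with the smallest norm.

It is convenient to include the response in the design. Let
\begin{equation}\label{eq:Z}
Z=n^{-1/2}(x_{t-j})_{1\le t\le n,\ 0\le j\le p},\qquad G=Z^TZ,\qquad \Sigma=\E G,
\end{equation}
and let $\mathbf e_0,\mathbf e_1,\dots$ be the coordinate vectors. The filter $v_\lambda=(1,-\hth_\lambda)$ minimizes $v^T(G+\lambda)v$ subject to $\br{v,\mathbf e_0}=1$. Hence
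\begin{equation}\label{eq:resolvent}
v_\lambda=\frac{(G+\lambda)^{-1}\mathbf e_0}{[(G+\lambda)^{-1}]_{00}},\qquad {\sf PE}(\hth_\lambda)=v_\lambda^T\Sigma v_\lambda,
\end{equation}
and the minimum value is $1/[(G+\lambda)^{-1}]_{00}$.

\section{Theoretical Results}\label{sec:res}

\subsection{The rate of least squares}

\begin{thm}\label{thm:rate}
Assume (G), and let $\delta\in(0,1)$ and $\rho\ge1$. There are constants $C$ and $n_0$, depending only on $\delta$, $\rho$ and the law of $w_t$, with the following property. If $n\ge n_0$, $1\le p\le(1-\delta)n$, and $\theta\in\mathbb R^p$ is stable with $\rho^{-1}\le S\le\rho$, then
\[
\E\|\hth-\theta\|^2\le C\,\frac pn .
\]
\end{thm}

\noindent\textit{\textbf{Remark 1.}} The condition $\|\theta\|_1\le1-\eta$ of \cite{source} gives $1/4\le S\le\eta^{-2}$. Theorem \ref{thm:rate} is therefore uniform over that parameter class, including models with active lags as long as $p$.

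\noindent\textit{\textbf{Remark 2.}} Under the same hypotheses, the proof gives $\Pb(\lambda_{\min}(G)<\varepsilon)\le C_A\,p\,\varepsilon^A$ for every fixed $A>0$, all $\varepsilon>0$ and all large $n$. So although $\lambda_{\min}(G)\to0$ in the setting of \cite{onatski}, for $\gamma<1$ it does so more slowly than any power of $n$.

\subsection{Exact limits}

Let $\gamma>0$. For a permutation $\sigma$ of $\{1,\dots,k\}$ and $u\in\mathbb R^k$, put $y_l=\sum_{h<l}(u_h-u_{\sigma(h)})$. Define
\begin{equation}\label{eq:mom}
\vol(\sigma)={\rm Leb}\{u:\ 0\le y_l\le\gamma,\ 0\le y_l+u_l\le1\ \text{ for }1\le l\le k\},\qquad M_k=\sum_\sigma\vol(\sigma).
\end{equation}
Appendix \ref{app:lim} shows that there is a unique probability measure $\mu_\gamma$ on $[0,\infty)$ with moments $M_k$. For example, $M_1=1$ and $M_2=1+\gamma$. Set
\[
\cR(\gamma)=\Big(\int s^{-1}d\mu_\gamma(s)\Big)^{-1},\qquad
\cP(\gamma)=\cR(\gamma)^2\int s^{-2}d\mu_\gamma(s),\qquad
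\pi_0(\gamma)=\mu_\gamma(\{0\}).
\]

\begin{thm}\label{thm:ls}
Fix a stable $\theta$, of finite or infinite order, and assume (G). Let $n\to\infty$ with $p/n\to\gamma$. The following limits hold in probability.

(a) If $0<\gamma<1$, then $0<\cR(\gamma)<1<\cP(\gamma)<\infty$. For each fixed $j$ we have $\hth_j\to\theta_j$, and
\[
\mathfrak L(\hth)\to\cR(\gamma),\qquad {\sf PE}(\hth)\to\cP(\gamma),\qquad
\|\hth-\theta\|^2\to(\cP(\gamma)-1)(1+\|\theta\|^2).
\]

(b) If $1<\gamma<\infty$, then $0<\pi_0(\gamma)\le\gamma/(1+\gamma)$. For each fixed $j$ we have $\hth_j\to0$, and
\[
\mathfrak L(\hth)\to0,\qquad {\sf PE}(\hth)\to\frac{\E x_0^2}{\pi_0(\gamma)},\qquad
\|\hth-\theta\|^2\to\|\theta\|^2+\frac1{\pi_0(\gamma)}-1 .
\]
\end{thm}

\noindent\textit{\textbf{Remark 3.}} With independent isotropic Gaussian rows and $p>n$, the minimum-norm estimator has mean $(n/p)\theta$, so it keeps most of the signal when $p$ is slightly larger than $n$. By part (b), the AR estimator keeps none of it. It predicts strictly worse than the zero predictor for every $\gamma>1$ and every fixed stable process satisfying (G).

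\subsection{Ridge estimation}

Both parts of Theorem \ref{thm:ls} are limiting cases of one formula. For $\lambda>0$, define
\begin{equation}\label{eq:Sl}
S_\lambda(\omega)=\Big(\int\frac{d\mu_\gamma(s)}{sS(\omega)+\lambda}\Big)^{-1},\qquad
V_\lambda=\exp\int\log S_\lambda,\qquad
\Phi_\lambda(\omega)=V_\lambda S_\lambda(\omega)\int\frac{d\mu_\gamma(s)}{(sS(\omega)+\lambda)^2}.
\end{equation}
Let $c_\lambda$ be the prediction error filter of the spectral density $S_\lambda$. That is, $c_\lambda$ is the causal minimum-phase sequence with leading entry $1$ and $|\hat c_\lambda|^2=V_\lambda/S_\lambda$.

\begin{thm}\label{thm:ridge}
Fix a stable $\theta$ and $\lambda>0$, and let $p/n\to\gamma\in(0,\infty)$. Assumption (G) is not needed. In probability, $v_\lambda\to c_\lambda$ in each fixed coordinate, and
\[
\mathfrak L(\hth_\lambda)+\lambda\|v_\lambda\|^2\to V_\lambda,\qquad
\|v_\lambda\|^2\to\int\Phi_\lambda,\qquad
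{\sf PE}(\hth_\lambda)\to\int S\,\Phi_\lambda .
\]
\end{thm}

\noindent\textit{\textbf{Remark 4.}} The first limit is the Szeg\H{o}--Kolmogorov formula for a distorted spectrum. As $\lambda\downarrow0$, the function $S_\lambda$ becomes proportional to $S$ if $\gamma<1$, and becomes flat if $\gamma>1$. This explains the transition in Theorem \ref{thm:ls}.

\section{Application to Order Selection Criteria}\label{sec:app}

\begin{prop}\label{prop:exp}
As $\gamma\downarrow0$,
\begin{align*}
\cP(\gamma)&=1+\gamma+\tfrac12\gamma^2+\tfrac12\gamma^3+\gamma^4+\mathcal O(\gamma^5),\\
\cR(\gamma)&=1-\gamma+\tfrac12\gamma^2-\tfrac12\gamma^3+\mathcal O(\gamma^5),\\
\cP(\gamma)/\cR(\gamma)&=1+2\gamma+2\gamma^2+2\gamma^3+3\gamma^4+\mathcal O(\gamma^5).
\end{align*}
\end{prop}

For independent Gaussian rows, the corresponding limits are $1/(1-\gamma)$ and $1-\gamma$ \cite{hastie}. Hence, for all small $\gamma>0$, autoregression has a smaller prediction error and overfits less.

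Consider Akaike's criterion ${\sf FPE}=\frac{n+p}{n-p}\mathfrak L(\hth)$ and generalized cross-validation, ${\sf GCV}=(1-p/n)^{-2}\mathfrak L(\hth)$. The latter is consistent for independent Gaussian rows. Theorem \ref{thm:ls} and Proposition \ref{prop:exp} immediately give the following.

\begin{corollary}
Under the hypotheses of Theorem \ref{thm:ls}(a), the ratios below converge in probability to limits that depend only on $\gamma$. As $\gamma\downarrow0$, these limits satisfy
\[
\lim\frac{{\sf PE}(\hth)}{{\sf FPE}}=1+\gamma^4+\mathcal O(\gamma^5),\qquad
\lim\frac{{\sf PE}(\hth)}{{\sf GCV}}=1-\gamma^2+\mathcal O(\gamma^4).
\]
For every $\gamma\in(0,1)$, the statistic $\mathfrak L(\hth)\,\cP(\gamma)/\cR(\gamma)$ estimates ${\sf PE}(\hth)$ consistently.
\end{corollary}

Broersen's empirical formulas for forward LS \cite{broersen} model the two errors by $\prod_{i\le p}\big(1\pm(n+p+2-2i)^{-1}\big)$. These products tend to $\big(\frac{1+\gamma}{1-\gamma}\big)^{\pm1/2}$. By Proposition \ref{prop:exp}, they too are correct through order $\gamma^3$ and incorrect at order $\gamma^4$.

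\section{Conclusions}\label{sec:con}

For sub-Gaussian innovations with a Gaussian component, we have obtained the rate of LS autoregression up to order $(1-\delta)n$ and its exact errors for a fixed process in the proportional regime. The answers differ from those for independent rows on both sides of $p=n$. We have not treated LS at $\gamma=1$, discrete innovations without regularization, or exact limits when the active lags grow with $n$. We also do not know whether $\cP(\gamma)<1/(1-\gamma)$ holds on all of $(0,1)$.

\appendices

\section{Invertibility and Proof of Theorem \ref{thm:rate}}\label{app:inv}

Until Section \ref{sec:pf1}, let $x=x^\circ+\zeta$, where $x^\circ$ is an \emph{arbitrary deterministic sequence} and $\zeta$ is standard white Gaussian noise. Define $Z$ and $G$ by (\ref{eq:Z}), with $1\le p\le(1-\delta)n$. Fix an integer $q\ge20$. The constants $c,C$ and those implied by $\lesssim$ depend only on $\delta$ and $q$, and $n$ is large in terms of these.

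We will resample a few Fourier coefficients of the noise at a time. Averaging over such coefficients was used for the symmetric Toeplitz spectrum by Sen and Vir\'ag \cite{sen}. We combine it with the commutation identity (\ref{eq:comm}), whose noiseless form underlies the uniqueness of shortest linear recurrences \cite{massey}.

\subsection{Peaks of a filter}

Let $L\ge2$ be an integer constant, chosen below. Put
\[
m=Ln,\qquad B=m/p,\qquad \omega_k=\pi(k-\tfrac12)/m\quad(1\le k\le m),\qquad \br{l}=1+|l|/B .
\]
Write $\hat u_k=\hat u(\omega_k)$, and let $\avg$ denote the average over $\{1,\dots,m\}$. The $2m$ points $\pm\omega_k$ are equally spaced on the circle. Thus real sequences supported in a common interval of $2m$ integers satisfy $\br{u,u'}=\avg_k{\rm Re}\,\hat u_k\overline{\hat u'_k}$.

Define the local energy by
\[
O_k(u)^2=B^{-1}\sum_l\br{k-l}^{-2}|\hat u_l|^2 .
\]
Since $\br{i+j}\le\br i\br j$ and $\sum_l\br l^{-2}\le3B$, we have
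\begin{equation}\label{eq:O}
O_k(u)\le\br{k-l}O_l(u),\qquad \avg_kO_k(u)^2\le3\|u\|^2,\qquad O_k(u)^2\le(m/B)\|u\|^2 .
\end{equation}
We call $k$ a \emph{peak} of a nonzero $v\in\mathbb R^{p+1}$ if $|\hat v_l|\le\br{k-l}^2|\hat v_k|$ for all $l$.

\begin{lemma}\label{lem:peak}
(i) Given $v\neq0$ and $l$, any $k$ maximizing $|\hat v_k|/\br{k-l}^2$ is a peak of $v$, and $|\hat v_l|\le\br{k-l}^{-2}|\hat v_k|$.

(ii) There is an absolute constant $c_0\in(0,1/4)$ such that $|\hat v_l|\ge|\hat v_k|/2$ whenever $k$ is a peak of $v$ and $|l-k|\le c_0B$.
\end{lemma}

\begin{proof}
Part (i) follows from $\br{i-l}\le\br{i-k}\br{k-l}$.

For (ii), take a smooth function $\chi$ supported in $(-1,2)$ and equal to one on $[0,1]$. Put $\chi_p(t)=\chi(t/p)$. Then
\[
\hat v(\omega)=\frac1{2m}\sum_{l,\pm}\hat v(\pm\omega_l)\,\hat\chi_p(\omega\mp\omega_l).
\]
By Poisson summation, the derivative of $\hat\chi_p$ at $\alpha\in[-\pi,\pi]$ is at most $Cp^2(1+p|\alpha|)^{-4}$ in modulus. So for $\omega\in[0,\pi]$ within $\pi/p$ of $\omega_k$, the derivative of $\hat v$ has modulus at most
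\[
C\frac{p^2}{m}\sum_l\br{k-l}^{-2}|\hat v_k|\le3Cp|\hat v_k|,
\]
with $C$ absolute. Finally, $|\omega_l-\omega_k|=\pi|l-k|/(Bp)$.
\end{proof}

Set $L=\lceil q/c_0\rceil$. Fix a nonzero smooth $\phi\ge0$ supported in $(1-\delta,1)$. Poisson summation gives
\begin{equation}\label{eq:phi}
\Big|\sum_t\phi(t/n)e^{\mathrm i\alpha t}\Big|\lesssim n(1+n|\alpha|)^{-6},\qquad|\alpha|\le\pi .
\end{equation}

\begin{lemma}\label{lem:riesz}
For each $k$ there is a set $I_k\subset\{1\le i\le m:|i-k|\le c_0B\}$ with $|I_k|\ge\max(q,cB)$ such that, for all complex $z_i$,
\[
\sum_t\phi(t/n)\Big({\rm Re}\sum_{i\in I_k}z_ie^{\mathrm i\omega_it}\Big)^2\ge cn\sum_{i\in I_k}|z_i|^2 .
\]
\end{lemma}

\begin{proof}
It suffices to bound from below the Gram matrix of the exponentials with frequencies $\pm\omega_i$, under the weights $\phi(t/n)/n$.

Suppose that $B$ exceeds a large constant $B_0$. Take the indices within $c_0B$ of $k$ that are multiples of a large constant $D$ and lie in $[D,m-D]$. By (\ref{eq:phi}), the Gram matrix is uniformly diagonally dominant.

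If $B\le B_0$, take any $q$ indices within $c_0B$ of $k$, which is possible because $c_0B\ge q$. The $2q$ frequencies are separated by $\pi/(Ln)$. Suppose that the least eigenvalue tends to zero along a sequence $n\to\infty$. Pass to a subsequence on which $n$ times each difference of frequencies, taken in $(-\pi,\pi]$, converges in $[-\infty,\infty]$. The Gram matrix then converges to a block diagonal matrix. Each block is the Gram matrix of distinct exponentials in $L^2(\phi(t)dt)$ and is positive definite, a contradiction.
\end{proof}

\subsection{Local invertibility}

On an interval of $2m$ integers containing $[1-p,n]$, the sequences $m^{-1/2}\cos(\omega_it)$, $1\le i\le m$, are orthonormal. Let $g_i$ be the coordinates of $\zeta$ along them. For a set $I$, let $\mathcal F_I$ be generated by the component of $\zeta$ orthogonal to the sequences indexed by $I$. Given $\mathcal F_I$, the vector $g_I$ is standard Gaussian. Define
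\[
K_k=\sup\big\{|\hat v_k|/O_k(Zv):\ k\text{ is a peak of }v\big\}\in[0,\infty].
\]

\begin{lemma}\label{lem:tail}
There is a constant $\tau_0\ge1$ such that, for all $\tau\ge\tau_0$ and $I\supset I_k$,
\[
\Pb(K_k>\tau\mid\mathcal F_I)\le2^{-cB}(\tau_0/\tau)^q .
\]
\end{lemma}

\begin{proof}
By the tower property we may take $I=I_k$. Condition on $\mathcal F_I$. Suppose that two values $g_I$ and $g_I'$ both give $K_k>\tau$, and put $d=g_I-g_I'$. Let $x,Z$ and $x',Z'$ be the corresponding data and matrices. Choose filters $v,v'$ with a peak at $k$ such that $|\hat v_k|=|\hat v'_k|=1$ and such that $f=Zv$ and $f'=Z'v'$ satisfy $O_k(f),O_k(f')<1/\tau$.

Convolution is commutative, so for $p<t\le n$,
\begin{equation}\label{eq:comm}
(v'*f-v*f')_t=n^{-1/2}\big((x-x')*v*v'\big)_t=(nm)^{-1/2}h_t,\qquad
h_t:={\rm Re}\sum_{i\in I}d_i\hat v_i\hat v_i'e^{\mathrm i\omega_it}.
\end{equation}
Everything in the data except $d$ has cancelled from the right side.

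Take the inner product of (\ref{eq:comm}) with $\psi_t=\phi(t/n)h_t$, which is supported in $(p,n]$. For $i\in I$, Lemma \ref{lem:peak} and the definition of a peak give $1/4\le|\hat v_i\hat v_i'|\le16$. By Lemma \ref{lem:riesz}, the right side contributes at least $c\|d\|^2$.

For the left side, (\ref{eq:phi}) gives $|\hat\psi_l|\lesssim n\sum_{i\in I}|d_i|(1+|l-i|)^{-6}$. Also $|\hat v'_l|\le\br{k-l}^2$, and $\br{k-l}\le2(1+|l-i|)$ for $i\in I$. Parseval's identity and Young's inequality yield
\[
|\br{\psi,v'*f}|\lesssim\sum_{l}\sum_{i\in I}\frac{|d_i|}{(1+|l-i|)^3}\,\frac{|\hat f_l|}{\br{k-l}}\lesssim\|d\|\sqrt B\,O_k(f).
\]
The term $v*f'$ is bounded in the same way. Hence $\|d\|\lesssim\sqrt B/\tau$.

The set of $g_I$ for which $K_k>\tau$ thus lies in a ball of radius $C\sqrt B/\tau$. Since $|I|\ge cB$, the volume of this ball, and so its Gaussian measure, is at most $(C_1/\tau)^{|I|}$ for some constant $C_1\ge1$. Take $\tau_0=2C_1$ and use $|I|\ge\max(q,cB)$.
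\end{proof}

Put $H_l=\max_kK_k/\br{k-l}$. By Lemma \ref{lem:peak}(i) and (\ref{eq:O}),
\begin{equation}\label{eq:H}
|\hat u_l|\le H_l\,O_l(Zu)\qquad\text{for all }u\in\mathbb R^{p+1}.
\end{equation}
Lemma \ref{lem:tail} and a union bound give
\begin{equation}\label{eq:Htail}
\Pb(H_l>\tau)\lesssim B2^{-cB}\tau^{-q}\lesssim B^{-1}\tau^{-q},\qquad\tau\ge\tau_0 .
\end{equation}
In particular $\E H_l^4\lesssim1$. Moreover $\|u\|^2\le3\max_lH_l^2\,\|Zu\|^2$, so $G$ is almost surely invertible. Since $m/B=p$ and $q$ is arbitrary, we also obtain the bound in Remark 2. Finally, $z^TG^{-1}z=\sup_u\br{z,u}^2/\|Zu\|^2$, so (\ref{eq:H}) and the Cauchy--Schwarz inequality imply
\begin{equation}\label{eq:dual}
z^TG^{-1}z\le3\avg_lH_l^2|\hat z_l|^2\qquad\text{for all }z\in\mathbb R^{p+1}.
\end{equation}

\subsection{The estimator avoids the ill-conditioned frequencies}

Fix a deterministic vector $y\in\mathbb R^n$ and a deterministic affine subspace of $\mathbb R^{p+1}$. Let $v$ minimize $\|Zv-y\|$ over this subspace. Put
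\[
e=Zv-y,\qquad N=\E\|e\|^2+\|y\|^2 .
\]
Comparison with a fixed point of the subspace shows that $\|Zv\|$ has all moments. Hence $\E\|v\|^2<\infty$.

\begin{lemma}\label{lem:dec}
For $\tau\ge\tau_0$, with a constant that does not depend on $\tau$,
\[
\E\avg_lH_l^2\,\mathbf 1\{H_l>\tau\}\,|\hat v_l|^2\lesssim\frac{N+\E\|v\|^2}{\tau B}.
\]
\end{lemma}

\begin{proof}
Let $\Omega_{ljk}$ be the event that $v\ne0$, that $j$ maximizes $|\hat v_j|/\br{j-l}^2$, and that $K_k>\tau\br{k-l}$. Then
\begin{equation}\label{eq:split}
H_l^2\,\mathbf 1\{H_l>\tau\}\,|\hat v_l|^2\le\sum_{j,k}\br{j-l}^{-4}\,\mathbf 1_{\Omega_{ljk}}K_k^2|\hat v_j|^2 .
\end{equation}
Fix $l,j,k$, put $I=I_j\cup I_k$, and condition on $\mathcal F_I$. Define
\[
Y_i=O_i(e)+O_i(y)+O_i(v),\qquad Y=Y_j+Y_k,\qquad X=O_j(e)+O_k(e)+O_j(y).
\]
By Markov's inequality, we can fix a reference value $g_I'$ at which the matrix has full column rank, $\|g_I'\|\lesssim\sqrt B$, and $Y'^2\le4\E[Y^2\mid\mathcal F_I]$. Primes denote quantities computed at this value. Put $d=g_I-g_I'$ and $\Delta=Z-Z'$.

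The normal equations give $\br{e,Z(v-v')}=\br{e',Z'(v-v')}=0$. Since
\[
e-e'=Z(v-v')+\Delta v'=Z'(v-v')+\Delta v,
\]
it follows that
\begin{equation}\label{eq:energy}
\|e-e'\|^2=\br{e,\Delta v'}-\br{e',\Delta v}\le\frac{\|d\|}{\sqrt{nm}}\sum_{i\in I}\big(|\hat e_i||\hat v_i'|+|\hat e_i'||\hat v_i|\big).
\end{equation}
Only the resampled frequencies appear on the right.

On $\Omega_{ljk}$, the index $j$ is a peak of $v$, so $|\hat v_j|\le K_jX$. Furthermore $|\hat v_i|\lesssim\br{k-l}^2|\hat v_j|$ for all $i\in I$. This follows from the peak property when $i\in I_j$, and from the maximality of $j$ when $i\in I_k$. For any $u$, we also have $\sum_{i\in I}|\hat u_i|^2\lesssim B(O_j(u)^2+O_k(u)^2)$, and $|I|\lesssim B$. Combining (\ref{eq:energy}) with the last inequality in (\ref{eq:O}), we get
\[
X^2\lesssim Y'^2+\|d\|\,\big(1+\br{k-l}^2K_j\big)\,XY' .
\]
Therefore, on $\Omega_{ljk}$,
\[
|\hat v_j|^2\le K_j^2X^2\lesssim\br{k-l}^4(1+K_j)^4\,(B+\|g_I\|^2)\,\E[Y^2\mid\mathcal F_I].
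\]
Apply Lemma \ref{lem:tail} and H\"older's inequality with exponents $2,4,4$. Since $q\ge20$,
\[
\E\big[K_k^2\mathbf 1\{K_k>\tau\br{k-l}\}\cdot(1+K_j)^4\cdot(B+\|g_I\|^2)\mid\mathcal F_I\big]\lesssim B2^{-cB/2}(\tau\br{k-l})^{-8}.
\]
The $(j,k)$ term in (\ref{eq:split}) thus has expectation at most
\[
C\tau^{-1}B^{-3}\br{j-l}^{-4}\br{k-l}^{-4}\,\E(Y_j^2+Y_k^2).
\]
Sum over $j,k$ and average over $l$. Each kernel sums to $\mathcal O(B)$, and $\E\avg_iY_i^2\lesssim N+\E\|v\|^2$ by (\ref{eq:O}).
\end{proof}

\begin{lemma}\label{lem:ls}
We have $\E\|v\|^2+\E\,v^TG^{-1}v\lesssim N$. For every deterministic $v^\circ\in\mathbb R^{p+1}$,
\[
\E\|v-v^\circ\|^2\lesssim\E\|Z(v-v^\circ)\|^2+\frac pn\big(N+\|v^\circ\|^2\big).
\]
\end{lemma}

\begin{proof}
By (\ref{eq:H}), every $u$ satisfies
\begin{equation}\label{eq:good}
\|u\|^2\le3\tau^2\|Zu\|^2+\avg_l\mathbf 1\{H_l>\tau\}|\hat u_l|^2 .
\end{equation}
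Take $u=v$ and apply Lemma \ref{lem:dec}. For a large constant $\tau$, the finite quantity $\E\|v\|^2$ on the right can be absorbed into the left side. This gives $\E\|v\|^2\lesssim N$. Then (\ref{eq:dual}) and Lemma \ref{lem:dec} give $\E\,v^TG^{-1}v\lesssim N$. For the last claim, take $u=v-v^\circ$ in (\ref{eq:good}), and use Lemma \ref{lem:dec} for $v$ and (\ref{eq:Htail}) for $v^\circ$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}\label{sec:pf1}

Under (G), the process has an independent Gaussian component with spectral density $\nu^2S\ge\nu^2/\rho$. On an enlarged probability space, it is therefore the sum of white Gaussian noise of variance $\nu^2/\rho$ and an independent process. Conditioning on the latter and rescaling, we may use all the preceding estimates, with constants that also depend on $\nu$ and $\rho$.

Apply Lemma \ref{lem:ls} with $y=0$, the subspace $\{v:\br{v,\mathbf e_0}=1\}$, and $v^\circ=a$. Then $v=(1,-\hth)$, $N\le\E\|Za\|^2=1$ and $\|a\|^2\le\rho$. It remains to bound $\E\|Zu\|^2$ for $u=v-a$.

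Put $z_0=0$ and $z_j=n^{-1}\sum_{t=1}^nw_tx_{t-j}$ for $1\le j\le p$. The normal equations give $\|Zu\|^2=-\br{z,u}$, and hence $\|Zu\|^2\le z^TG^{-1}z$. Now
\[
\hat z(\omega)=\frac1n\sum_{t=1}^nw_tU_t,\qquad U_t=\sum_{j=1}^pe^{-\mathrm i\omega j}x_{t-j}.
\]
The variable $U_t$ is linear in the past innovations and has variance at most $\rho p$, so $\E|U_t|^4\lesssim p^2$. Burkholder's inequality gives $\E|\hat z(\omega)|^4\lesssim(p/n)^2$. By (\ref{eq:dual}) and the Cauchy--Schwarz inequality, $\E\|Zu\|^2\lesssim p/n$. \QEDB

\section{Proofs of Theorems \ref{thm:ls} and \ref{thm:ridge}}\label{app:lim}

\subsection{Moments at the boundary}

Fix $\eta\in\mathbb R$ and put $G_\eta=G+\eta\Sigma$. Let $T(f)$ be the Toeplitz operator with symbol $f$ on $\ell^2(\{0,1,\dots\})$. We use the path counting of \cite{bdj,hammond}, keeping track of the returns of a path to the boundary.

\begin{lemma}\label{lem:mom}
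There are numbers $\beta_h$, depending only on $\gamma$ and $\eta$ and satisfying $|\beta_h|\le C^hh!$, such that for fixed $i,j\ge0$ and $k\ge1$,
\begin{equation}\label{eq:boolean}
[G_\eta^k]_{ij}\longrightarrow\sum_{d\ge1}\ \sum_{\substack{h_1+\dots+h_d=k\\ h_1,\dots,h_d\ge1}}\beta_{h_1}\cdots\beta_{h_d}\,[T(S^{h_1})\cdots T(S^{h_d})]_{ij}
\end{equation}
in $L^r$ for every finite $r$. When $S=1$ and $\eta=0$, the limit of $[G^k]_{00}$ is $M_k$.
\end{lemma}

\begin{proof}
First let $\eta=0$. Expand the entry over columns $j_1=i,j_2,\dots,j_{k+1}=j$ and rows $t_1,\dots,t_k$, and substitute $x=b*w$. A term equals $n^{-k}\prod_lb_{r_l}b_{r'_l}w_{u_l}w_{u_l'}$, where
\[
u_l=t_l-j_l-r_l,\qquad u_l'=t_l-j_{l+1}-r_l' .
\]
Fix the shifts $r_l,r_l'$. The indices $u_l,u'_l$ determine the path, and each has $\mathcal O(n)$ possible values. They satisfy
\begin{equation}\label{eq:close}
\sum_l(u_l-u_l')=j-i-\sum_l(r_l-r_l').
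\end{equation}
A term has mean zero unless every value occurs at least twice among these indices. Patterns with fewer than $k$ distinct values contribute $\mathcal O(1/n)$. So do pairings for which the left side of (\ref{eq:close}) is not identically zero. The remaining pairings are $u_l'=u_{\sigma(l)}$ for a permutation $\sigma$, and they require $\sum_l(r_l-r_l')=j-i$.

In the second moment, any pair that links the two paths makes one of their two constraints nontrivial. The variance is therefore $\mathcal O(1/n)$. The same count bounds every moment uniformly in the shifts. Since $b$ is summable, we may take the limit for each choice of shifts separately.

Given $\sigma$, we have
\[
j_{l+1}=i+\sum_{h\le l}(u_h-u_{\sigma(h)})+\sum_{h\le l}(r_h-r_h').
\]
This expression is constant in $u$ exactly when $\sigma$ preserves $\{1,\dots,l\}$. Call such an $l$ a \emph{cut}. At a cut, the condition $0\le j_{l+1}\le p$ eventually says that $i+\sum_{h\le l}(r_h-r_h')\ge0$. Every other column, and every row, is a nonconstant affine function of $u$, so fixed shifts do not affect its constraint after scaling by $n$. The normalized number of paths thus converges to $\vol(\sigma)$ times the indicators at the cuts.

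The volume factorizes over the blocks between consecutive cuts. Summing the shifts within a block of length $h$ produces a Fourier coefficient of $S^h$. This proves (\ref{eq:boolean}), where $\beta_h$ is the sum of $\vol(\sigma)$ over permutations of length $h$ with no interior cut. The bound on $\beta_h$ follows from $\vol(\sigma)\le(1+\gamma)^h$.

For general $\eta$, expand $G_\eta^k$ into words in $G$ and $\Sigma$. A factor $\Sigma$ moves the column by $r-r'$ with weight $b_rb_{r'}$ and introduces no random variable. Define a cut to be a position before which all the random variables are paired among themselves. The same argument then applies.
\end{proof}

Thus the $M_k$ are limits of the moments of probability measures on $[0,\infty)$, and $M_k\le k!(1+\gamma)^k$. This proves the existence and uniqueness of $\mu=\mu_\gamma$. The case $S=1$ of (\ref{eq:boolean}) reads
\begin{equation}\label{eq:bool2}
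\int(s+\eta)^kd\mu(s)=\sum_{d\ge1}\ \sum_{h_1+\dots+h_d=k}\beta_{h_1}\cdots\beta_{h_d}.
\end{equation}
This relation determines the $\beta_h$ recursively. They are the Boolean cumulants \cite{speicher} of $s+\eta$.

\subsection{Proof of Theorem \ref{thm:ridge}}

Let $\mathcal H_+$ be the closed span in $L^2(d\omega/2\pi)$ of the functions $e^{-\mathrm ij\omega}$, $j\ge0$, which we identify with the vectors $\mathbf e_j$. Define
\[
\mathcal H=\Big\{f\in L^2\big(\tfrac{d\omega}{2\pi}\otimes\mu\big):\ \int f(\cdot,s)\,d\mu(s)\in\mathcal H_+\Big\}.
\]
The projection onto $\mathcal H$ is $Q_+\otimes Q_1+{\rm Id}\otimes({\rm Id}-Q_1)$, where $Q_+$ projects onto $\mathcal H_+$ and $Q_1$ projects onto the constants in $L^2(\mu)$.

Let $A$ be the self-adjoint operator on $\mathcal H$ defined by the closed, semibounded form $\iint S(\omega)(s+\eta)|f|^2\,\frac{d\omega}{2\pi}\,d\mu$. On elements that are polynomials in $s$, it acts by multiplication by $S(\omega)(s+\eta)$ followed by projection, and it preserves this class. Expand $\br{\mathbf e_i,A^k\mathbf e_j}$ and cut at each occurrence of $Q_+\otimes Q_1$. The result has the form of the right side of (\ref{eq:boolean}), with coefficients that do not depend on $S$. Taking $S=1$ shows that these coefficients satisfy (\ref{eq:bool2}), so they equal the $\beta_h$.

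These moments grow at most like $C^kk!$, so they determine the spectral measures. By the method of moments and polarization, for $|\eta|\sup S<\lambda$,
\begin{equation}\label{eq:resconv}
[(G_\eta+\lambda)^{-1}]_{ij}\to\br{\mathbf e_i,(A+\lambda)^{-1}\mathbf e_j}\quad\text{in probability.}
\end{equation}

As in (\ref{eq:resolvent}), the normalized vector $(A+\lambda)^{-1}\mathbf e_0$ minimizes the form of $A+\lambda$ subject to $\br{f,\mathbf e_0}=1$. We solve this problem in two steps. First prescribe $\hat c(\omega)=\int f(\omega,s)\,d\mu(s)$. By the Cauchy--Schwarz inequality at each $\omega$, the minimum is $\int|\hat c|^2S_{\lambda,\eta}$, where
\[
S_{\lambda,\eta}=\Big(\int\frac{d\mu(s)}{(s+\eta)S+\lambda}\Big)^{-1}.
\]
This function is bounded above and away from zero. Next, Szeg\H{o}'s theorem \cite{szego} states that the minimum over $\hat c\in\mathcal H_+$ with leading coefficient $1$ is $\exp\int\log S_{\lambda,\eta}$, and that it is attained at the prediction error filter. At $\eta=0$, together with (\ref{eq:resconv}), this proves the coordinatewise convergence and the first limit.

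The minimum value $1/[(G_\eta+\lambda)^{-1}]_{00}$ is a concave function of $(\lambda,\eta)$. Its gradient at $\eta=0$ is $(\|v_\lambda\|^2,v_\lambda^T\Sigma v_\lambda)$. Its limit $\exp\int\log S_{\lambda,\eta}$ is differentiable, so the gradients converge in probability. The gradient of the limit is $(\int\Phi_\lambda,\int S\Phi_\lambda)$. \QEDB

\subsection{Proof of Theorem \ref{thm:ls}}

We must exchange the limits $\lambda\downarrow0$ and $n\to\infty$. The estimates of Appendix \ref{app:inv} apply as in Section \ref{sec:pf1}.

\emph{Case $\gamma<1$.} Let $v=(1,-\hth)$. We have $\E\|Zv\|^2\le\E G_{00}=\E x_0^2$. Lemma \ref{lem:ls} therefore bounds $\E\,v^TG^{-1}v$, and (\ref{eq:dual}) bounds $\E[G^{-1}]_{00}$. Hence
\begin{equation}\label{eq:cube}
[G^{-3}]_{00}=[G^{-1}]_{00}^2\;v^TG^{-1}v
\end{equation}
is bounded in probability. For Gaussian white noise, the spectral measure of $G$ at $\mathbf e_0$ converges to $\mu_\gamma$, and the bounds depend only on $\delta$. It follows that
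\begin{equation}\label{eq:neg}
\sup_{0<\gamma<1-\delta}\int s^{-3}\,d\mu_\gamma(s)<\infty\qquad\text{for every }\delta\in(0,1).
\end{equation}
Since $\mu_\gamma$ has mean one and variance $\gamma>0$, Jensen's inequality gives $0<\cR<1<\cP<\infty$.

For a general process, the inequality $\lambda^2/(s+\lambda)^2\le\lambda/s$ gives
\[
\|G^{-1}\mathbf e_0-(G+\lambda)^{-1}\mathbf e_0\|^2\le\lambda[G^{-3}]_{00}.
\]
The denominator in (\ref{eq:resolvent}) is at least $1/(G_{00}+\lambda)$, and $\|\Sigma\|\le\sup S$. Also $\mathfrak L(\hth)=1/[G^{-1}]_{00}$. So (\ref{eq:cube}) allows us to let $\lambda\downarrow0$ in Theorem \ref{thm:ridge}. By (\ref{eq:neg}), uniformly in $\omega$,
\[
S_\lambda\to\cR S,\qquad V_\lambda\to\cR,\qquad\Phi_\lambda\to\cP/S .
\]
The generating function of $c_\lambda$ is $\exp\big(-\sum_{j\ge1}z^j\int e^{\mathrm ij\omega}\log S_\lambda\big)$, so $c_\lambda\to a$ in each coordinate. Thus $v\to a$ in each coordinate, $\mathfrak L(\hth)\to\cR$, ${\sf PE}(\hth)\to\cP$ and $\|v\|^2\to\cP\|a\|^2$. Since $\|v\|$ is bounded in probability, $\br{v,a}\to\|a\|^2$. This gives the estimation error.

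\emph{Case $\gamma>1$.} Up to time reversal and a bounded scale factor, $Z^T$ is a tall matrix of the type studied in Appendix \ref{app:inv}. So is $Z_1^T$, where $Z=[z\ \ Z_1]$ and $z$ is the response column. In particular, $Z_1$ has full row rank and $\mathfrak L(\hth)=0$ almost surely for large $n$.

Let $\Pi$ be the projection onto $\ker Z$, so that $v=\Pi\mathbf e_0/\Pi_{00}$. Apply Lemma \ref{lem:ls} to $Z^T$, with no constraint and with right-hand side $\mathbf e_0$. Writing $G^+$ for the pseudoinverse, we obtain $\E[G^+]_{00}=\E\|(Z^T)^+\mathbf e_0\|^2\lesssim1$. Moreover,
\[
\|\lambda(G+\lambda)^{-1}\mathbf e_0-\Pi\mathbf e_0\|^2\le\lambda[G^+]_{00},\qquad
\frac1{\Pi_{00}}=\|v\|^2=1+z^T(Z_1Z_1^T)^{-1}z .
\]
The last quantity has bounded mean, by (\ref{eq:dual}) for $Z_1^T$ and the bound $\E|\hat z(\omega)|^4\lesssim1$. So we may again let $\lambda\downarrow0$ in Theorem \ref{thm:ridge}.

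For white noise, the inequality $\lambda[(G+\lambda)^{-1}]_{00}\ge\Pi_{00}$ now shows that $\pi_0>0$. The Cauchy--Schwarz inequality $M_1^2\le(1-\pi_0)M_2$ gives $\pi_0\le\gamma/(1+\gamma)$. From (\ref{eq:Sl}), $S_\lambda/\lambda\to1/\pi_0$ and $\Phi_\lambda\to1/\pi_0$ uniformly, and hence $c_\lambda\to\mathbf e_0$ in each coordinate. The stated limits follow as in the first case. \QEDB

\section{Proof of Proposition \ref{prop:exp}}

\subsection{Reduction to traces}

Take Gaussian white noise and define $T_k=\lim p^{-1}\E\,{\rm tr}(G-{\rm Id})^k$. The counting in Lemma \ref{lem:mom} applies with the initial column free. Read indices modulo $k$. A permutation $\sigma$ then imposes the equations
\begin{equation}\label{eq:inc}
t_{\sigma(l)}-t_l=j_{\sigma(l)}-j_{l+1}.
\end{equation}
A fixed point of $\sigma$ can be deleted without changing its contribution. By inclusion--exclusion, subtracting the identity leaves exactly the permutations without fixed points.

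Scale the columns to $[0,1]$. Around each cycle of $\sigma$, the increments (\ref{eq:inc}) must sum to zero. If $\sigma$ has $c$ cycles, this leaves a polytope with $k-c+1$ free columns, and one free row for each cycle. The contribution of $\sigma$ is
\begin{equation}\label{eq:W}
\gamma^{k-c}\int\prod_{\text{cycles}}(1-\gamma\cdot{\rm range})_+\;dj .
\end{equation}
Here the integral is over the free columns, and the range of a cycle is the difference between the largest and smallest partial sums of its increments. Since $c\le k/2$, the function $T_k$ is, near zero, a polynomial divisible by $\gamma^{\lceil k/2\rceil}$. With the initial column fixed, the same count gives $\int(s-1)^kd\mu_\gamma=\mathcal O(\gamma^{k/2})$.

Let $F(z)=\sum_{k\ge0}(-z)^k\int(s-1)^kd\mu_\gamma$, as a formal series. By Cramer's rule, $[({\rm Id}+z(G-{\rm Id}))^{-1}]_{00}$ is a ratio of determinants of consecutive orders. Take logarithms and then expectations, coefficient by coefficient. By stationarity, the sum over the orders telescopes. Lemma \ref{lem:mom}, bounded convergence and differentiation in $\gamma$ give
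\[
-\log F(z)=\sum_{k\ge2}\frac{(-1)^{k+1}z^k}{k}\,\frac{d}{d\gamma}(\gamma T_k).
\]

We may set $z=1$ in the sense of asymptotic series in $\gamma$. Indeed, the Taylor remainders of even order $K$ for $s^{-1}$ and $s^{-2}$ at $s=1$ are at most $C_K|s-1|^K(s^{-1}+s^{-2})$. By (\ref{eq:neg}) and H\"older's inequality, their integrals are $\mathcal O(\gamma^{K/2})$. Thus $F(1)$ is the expansion of $\int s^{-1}d\mu_\gamma$, and $F(1)+F'(1)$ is that of $\int s^{-2}d\mu_\gamma$. Up to $\mathcal O(\gamma^5)$,
\begin{equation}\label{eq:RP}
\log\cR=\frac d{d\gamma}\Big(\gamma\sum_{k=2}^8\frac{(-1)^{k+1}T_k}k\Big),\qquad
\frac{\cP}{\cR}=1+\frac d{d\gamma}\Big(\gamma\sum_{k=2}^8(-1)^kT_k\Big).
\end{equation}

\subsection{Permutations with $k-c\le3$}

If $\sigma(l)=l+1$, then $t_{l+1}=t_l$ and the column $j_{l+1}$ is free. Merging positions $l$ and $l+1$ therefore removes a factor $\gamma$. After all such merges and deletions of fixed points, what remains is empty or is a rotation of one of six permutations:
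\[
\begin{array}{l|l|l}
\sigma&\text{ranges}&\text{contribution}\\ \hline
(132)&{\rm diam}\{j_1,j_2,j_3\}&W_1=\gamma^2(1-\frac12\gamma)\\[2pt]
(13)(24)&|j_3-j_2|,\ |j_4-j_3|&W_2=\gamma^2(\frac23-\frac13\gamma+\frac1{30}\gamma^2)\\[2pt]
(1432)&|j_4-j_2|+|j_3-j_1|&W_3=\gamma^3(1-\frac23\gamma)\\[2pt]
(13)(254)&|j_3-j_2|,\ {\rm diam}\{j_2,j_3,j_5\}&W_4=\gamma^3(\frac23-(\frac16+\frac3{10})\gamma)\\[2pt]
(14)(26)(35)&|j_4-j_2|,\ |j_6-j_3|,\ |j_5-j_4|&W_5=\gamma^3(\frac12-(\frac2{15}+\frac1{10}+\frac1{10})\gamma)\\[2pt]
(14)(25)(36)&|j_4-j_2|,\ |j_5-j_3|,\ |j_6-j_4|&W_6=\gamma^3(\frac12-3\cdot\frac2{15}\gamma)
\end{array}
\]
Here and below, terms of order $\gamma^5$ are omitted. The integrals are evaluated as follows.

For $W_1$ and $W_3$, the columns are independent and uniform. For $W_2$, the integral is
\[
\iint(1-|u|-|v|)_+(1-\gamma|u|)(1-\gamma|v|)\,du\,dv .
\]
For $W_4$, integrating out $j_1,j_4$ leaves the weight $1-|j_3-j_2|$ on three uniform columns. For $W_5$, fix $j_2-j_1=j_3-j_6=j_4-j_5=u$. For $W_6$, fix $j_1+j_4=j_2+j_5=j_3+j_6=1+u$. In these last two cases, three free columns range over an interval of length $1-|u|$, with $|u|\le1$.

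\subsection{Permutations with $k-c=4$}

Now only the volume of the column polytope matters. It depends only on the partition into cycles, which we write as a cyclic word with one letter per cycle. Merging equal adjacent letters, or deleting a letter that occurs once, preserves the volume. The empty word has volume one.

Let $f_r$ be the density of a sum of $r$ independent uniform variables on $[-\frac12,\frac12]$. After centering the columns, the reduced words have the following volumes:
\[
\begin{array}{l|l}
ABAB&f_4(0)=2/3\\
ABABAB&f_6(0)=11/20\\
ABCABC,\ ABACBC&\int f_2^3\,du=1/2\\
ACACBCB,\ ACBCACB,\ ABABCDCD&\int f_1f_3^2\,du=9/20\\
ABCDABCD,\ ABCDADCB&\int f_2^4\,du=2/5\\
ABCDBADC,\ ABACBDCD,\ ABACDBCD,\ ABCDABDC&11/30
\end{array}
\]
The last value is the integral displayed for $W_2$, taken at $\gamma=1$.

A block of size $r$ has $(r-1)!$ cyclic orders. Counting the partitions by their volumes gives:
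\[
\begin{array}{l|c|l|c}
\text{cycle type}&\text{orders}&\text{sum of volumes over partitions}&\text{total}\\ \hline
(5)&24&1&24\\[2pt]
(4,2)&6&6+9\cdot\frac23&72\\[2pt]
(3,3)&4&3+6\cdot\frac23+\frac{11}{20}&\frac{151}5\\[2pt]
(3,2,2)&2&21+42\cdot\frac23+28\cdot\frac12+14\cdot\frac9{20}&\frac{693}5\\[2pt]
(2,2,2,2)&1&14+28\cdot\frac23+32\cdot\frac12+4\cdot\frac9{20}+5\cdot\frac25+22\cdot\frac{11}{30}&\frac{908}{15}
\end{array}
\]

\subsection{Summation}

Collecting the contributions, we find
\begin{align*}
T_2&=\gamma,\qquad T_3=\gamma^2+W_1=2\gamma^2-\tfrac12\gamma^3,\\
T_4&=2\gamma^2+W_2+\gamma^3+4\gamma W_1+W_3=\tfrac83\gamma^2+\tfrac{17}3\gamma^3-\tfrac{79}{30}\gamma^4,\\
T_5&=5(\gamma^3+\gamma W_1+\gamma W_2+W_4)+24\gamma^4=\tfrac{50}3\gamma^3+\tfrac{35}2\gamma^4,\\
T_6&=5\gamma^3+6\gamma W_2+3W_5+W_6+\big(72+\tfrac{151}5\big)\gamma^4=11\gamma^3+\tfrac{494}5\gamma^4,\\
T_7&=\tfrac{693}5\gamma^4,\qquad T_8=\tfrac{908}{15}\gamma^4 .
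\end{align*}
The two sums in (\ref{eq:RP}) are $-\frac12\gamma-\frac1{12}\gamma^3-\frac3{40}\gamma^4$ and $\gamma+\frac23\gamma^2+\frac12\gamma^3+\frac35\gamma^4$. Therefore
\[
\log\cR=-\gamma-\tfrac13\gamma^3-\tfrac38\gamma^4+\mathcal O(\gamma^5),\qquad
\cP/\cR=1+2\gamma+2\gamma^2+2\gamma^3+3\gamma^4+\mathcal O(\gamma^5).
\]
Exponentiating the first expansion and multiplying by the second completes the proof. \QEDB

\end{document}
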